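# A Maximum Principle for Pruned Layers, with a Sharp Threshold Independent of Width and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Layerwise pruning fits a sparse layer to the outputs of a dense one on a training set. The analysis of the FeTa algorithm extends this fit to all test points, at the price of an additive term that remains even when nothing is pruned. We ask whether that term is necessary. Suppose the training inputs cover a ball of radius $R$ around a test point to within $\eta R$. For every convex nondecreasing activation and every $\eta<1/3$, we show that the squared error at the test point is at most $K(\eta)$ times the largest squared training error. The constant does not depend on the weights, the width or the dimension. For the rectifier the threshold $1/3$ is exact, and the best constant is $2+\Theta(\sqrt\eta)$ as $\eta\to0$. On curved data manifolds an additive term returns, and its sharp order is the square of the covering radius.

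## 1 Introduction

Trained deep neural networks (DNNs) are often too large for the devices on which they are meant to run. A cheap remedy is to prune one layer at a time, choosing sparse weights that reproduce the outputs of the layer on the training set. Net-Trim (Aghasi et al., 2016), LOBS (Dong et al., 2017) and FeTa (Pitas et al., 2018; 2019) work in this way. Guarantees beyond the training set include exact recovery of sparse weights from random inputs (Aghasi et al., 2018) and accuracy on most random test points (Baykal et al., 2018).

The Generalization Error analysis of Pitas et al. (2018) needs a bound at *every* test point, because it evaluates the pruned layer on the decision boundary. Let $e(a)$ be the difference between the original and the pruned output, and let $W,U$ be the two weight matrices. Suppose that $\|e\|^2\le C_1$ on the training inputs and that each test input is within $h$ of a training input. Lipschitz continuity gives

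$$\|e(a)\|\le\sqrt{C_1}+(\|W\|+\|U\|)\,h. \tag{1}$$

This is their Theorem 3.1, with the triangle inequality applied to norms rather than to their squares. The second term does not shrink as the pruning becomes more accurate. For a linear layer it is superfluous on the convex hull of the data, since $\|e\|$ is convex. For a rectified layer, each coordinate of $e$ is only a difference of convex functions, and each training input switches off its own set of neurons. Can a wide layer use this freedom to hide a large error between the training inputs?

Inequalities that bound a function by its sampled values are well developed for linear spaces (Dai et al., 2026), and dimension-free versions exist for polynomials (Becker et al., 2023). For neural networks, Grohs & Trödler (2026) prove such an inequality with few samples, for tanh networks whose parameters lie in a compact set of regular parameters. Grohs & Voigtlaender (2021) show that deep ReLU networks are hard to determine uniformly from samples. Freeman & Haider (2025) obtain width-free stability for a different problem, recovering the input of a known ReLU layer. We know of no earlier sampling inequality for nonlinear layers on arbitrary covers that is uniform over weights, width and dimension.

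### 1.1 Contributions

- We prove a purely multiplicative replacement for (1). It holds whenever the training inputs cover a ball around the test point with relative mesh $\eta<1/3$, and its constant depends on $\eta$ alone.
- We show that at $\eta=1/3$ one rectifier neuron in one dimension defeats every constant. Thus width and dimension do not move the threshold at all. We also determine the limit of the best constant as $\eta\to0$, and the order of convergence.
- On a manifold of reach $\tau$ we reduce the additive term from order $h$ to order $h^2/\tau$, with dimension-free constants. This order is optimal.
- We derive consequences for the FeTa objective, for the spectral norm of the weight perturbation, and for the pruned classifier.

### 1.2 Notation and Definitions

Norms are Euclidean for vectors and spectral for matrices, and $\mathcal B(a,R)$ is a closed ball. A finite set $\mathcal A$ is an *$h$-cover* of a set if every point of that set is within distance $h$ of $\mathcal A$. The cover need not lie inside the set. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A *form* is a real linear functional.

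## 2 Our formulation

### 2.1 The transfer constant

Let $\rho:\mathbb R\to\mathbb R$ be convex and nondecreasing. Examples are the rectifier $x_+$, the leaky rectifier, and the softplus smoothing used by FeTa. A *layer error* is a map

$$e(a)=\rho(Wa+b)-\rho(Ua+c),\qquad W,U\in\mathbb R^{n\times d},\quad b,c\in\mathbb R^n.$$

We assume no relation between the two layers, so the results apply to any compression of the weights. For training inputs $\mathcal A=\{a_1,\dots,a_m\}$ put $C_1=\max_j\|e(a_j)\|^2$.

**Definition 2.1** (Transfer constant). $K_\rho(\eta)$ is the least $K$ such that

$$\|e(a)\|^2\le K\,C_1$$

for all $n$ and $d$, all layer errors $e$, all balls $\mathcal B(a,R)$ and all $\eta R$-covers $\mathcal A$ of that ball. It is $\infty$ if no such $K$ exists.

The restriction of a layer error to an affine subspace is again a layer error. If the data lie in such a subspace, only a ball inside it has to be covered.

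### 2.2 Reduction to linear forms

To bound $K_\rho$, translate and dilate so that the test point is $0$ and $R=1$. We may assume $e(0)\ne0$ and discard the neurons with $e_i(0)=0$. Multiply $\rho$ by a positive constant so that $\|e(0)\|=1$. The task is now to bound $C_1$ from below. Put

$$\gamma_i=|e_i(0)|,\qquad \mu(I)=\sum_{i\in I}\gamma_i^2,$$

so that $\mu$ is a probability measure on the neurons.

Name the two affine pre-activations of neuron $i$ as $p_i$ and $q_i$, in the order that makes $\kappa_i=p_i(0)-q_i(0)$ positive. Let $w_i$ and $\bar w_i$ be the linear parts of $p_i$ and of $p_i+q_i$. Define the form $\ell_i$ by

$$p_i(a)-q_i(a)=\kappa_i\,(1+\ell_i(a)).$$

**Lemma 2.1.** *For every $a$,*

$$w_i(a)\ge0\ \Longrightarrow\ |e_i(a)|\ge\gamma_i\,|1-\ell_i(a)_-|\ge\gamma_i\min\{1,|1+\ell_i(a)|\}, \tag{2}$$

$$\bar w_i(a)\ge0\ \Longrightarrow\ \gamma_i|\ell_i(a)|\le2|e_i(a)|+2\gamma_i. \tag{3}$$

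The use of the midpoint of $p_i$ and $q_i$ in (3) follows Freeman & Haider (2025).

By (2), a neuron can hide its error in two ways: the input lies on the negative side of $w_i$, or it lies near the hyperplane $\ell_i=-1$. We need one training input at which a fixed share of the neurons does neither. Treating the neurons separately loses a factor $n$. A random direction does not suffice either, since it is typically only about $d^{-1/2}$ away from a given hyperplane through the origin.

### 2.3 Geometric tools

The first tool says that every arrangement of hyperplanes through the origin has a direction near which few signs change.

**Lemma 2.2** (Stable direction). *Let $\varphi_i$ be finitely many forms, with nonnegative weights $\nu_i$ summing to one. There is a unit vector $v$ such that, for every $y$,*

$$\nu\{i:|\varphi_i(y)|>|\varphi_i(v)|\}\le\tfrac52\|y\|.$$

We take $v$ to maximise a product of the forms, as in the polynomial proofs of plank theorems (Ortega-Moreno, 2021; Zhao, 2022; Glazyrin et al., 2021). Those results keep all $n$ hyperplanes at distance of order $1/n$. We need to keep most of them at a distance independent of $n$.

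The other two tools work for coarse covers.

**Lemma 2.3** (Many active neurons). *Let $\mathcal A'\subset\mathcal B(0,4/3)$ be finite, with $\operatorname{conv}\mathcal A'\supset\mathcal B(0,r)$. For any finite family of forms $(w_i)_{i\in I}$ with nonnegative weights $\nu_i$, some $a\in\mathcal A'$ satisfies*

$$\nu\{i\in I:w_i(a)\ge0\}\ge\frac{r^2}{12}\,\nu(I).$$

**Lemma 2.4** (Gated norms). *Let $\mathcal A$ be a $1/3$-cover of the unit sphere. For any finite families of forms $w_i,\varphi_i$ and any unit vector $v$, some $a\in\mathcal A$ satisfies*

$$\Big(\sum_{i:\,w_i(a)\ge0}\varphi_i(a)^2\Big)^{1/2}\ge\frac1{36}\Big(\sum_i\varphi_i(v)^2\Big)^{1/2}.$$

Appendix A proves the four lemmas.

## 3 Generalization Error

### 3.1 Error of the Pruned Layer

Our main theorem bounds the transfer constant for all convex nondecreasing activations at once.

**Theorem 3.1.** *Let $\rho$ be convex and nondecreasing.*

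*(i) $K_\rho(\eta)$ is finite for every $\eta<1/3$. More precisely, there is an absolute constant $C$ such that, for $0<\delta<1/3$,*

$$K_\rho(1/3-\delta)\le\exp\big(C\delta^{-2}\log(1/\delta)\big).$$

*(ii) Whenever $20\eta<t<1/3$,*

$$K_\rho(\eta)\le\frac{2}{1-20\eta/t}\Big(\frac{1+t}{1-3t}\Big)^2.$$

*In particular, $t=\sqrt\eta$ gives $K_\rho(\eta)\le2+O(\sqrt\eta)$ as $\eta\to0$.*

The proof is in Appendix B. Only the ratio of the mesh to the radius matters, and the weight norms play no role. The bound is deterministic and holds for all pairs of layers, so the pruned layer may depend on the training set in any way. The constant in (i) is very large, and its purpose is to locate the threshold. Part (ii) gives moderate values: $t=1/4$ shows that $\|e(a)\|\le16\sqrt{C_1}$ at $\eta=1/100$.

FeTa minimises an average of squared errors rather than their maximum. A suitably weighted average is enough.

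**Corollary 3.1.1.** *Fix $\rho$, $\mathcal A$ and $\eta<1/3$. Let $P$ be a distribution on points $a$ for which $\mathcal A$ is an $\eta R$-cover of some ball $\mathcal B(a,R)$. There is a probability vector $\nu$ such that every layer error, of every width, satisfies*

$$\mathbb E_{a\sim P}\|e(a)\|^2\le K_\rho(\eta)\sum_{j=1}^m\nu_j\|e(a_j)\|^2.$$

The same sample weights therefore serve for every trained layer and every pruning of it.

For layers without bias, the training error also controls the change in the weights.

**Proposition 3.2.** *Let $\rho(x)=x_+$ and $b=c=0$. If $\mathcal A$ consists of unit vectors and is a $1/3$-cover of the unit sphere, then*

$$\sqrt{C_1}\le\|W-U\|\le72\sqrt{C_1}.$$

On such data, and at any prescribed sparsity, exploiting the nonlinearity improves the worst training error by at most a constant factor over the best spectral approximation of $W$.

We turn to curved data. The *reach* of a manifold is the supremum of the distances within which nearest points on it are unique.

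**Theorem 3.3.** *Let $\rho$ be convex, nondecreasing and 1-Lipschitz, and let $0<\eta<1/3$. Let $\mathcal M\subset\mathbb R^d$ be a compact smooth manifold without boundary, of reach at least $\tau$. If $\mathcal A\subset\mathcal M$ is an $h$-cover of $\mathcal M$ with $h\le\eta^2\tau/2$, then*

$$\sup_{a\in\mathcal M}\|e(a)\|\le\sqrt{K_\rho(\eta)}\,\Big(\sqrt{C_1}+\frac{3(\|W\|+\|U\|)}{\eta^2}\,\frac{h^2}{\tau}\Big).$$

The additive term is of second order even though $e$ need not be differentiable. Suppose $\mathcal M$ has covering numbers of order $h^{-k}$. An additive error $\varepsilon$ then costs order $\varepsilon^{-k/2}$ training inputs, against order $\varepsilon^{-k}$ in (1). Appendix C proves the last three statements.

### 3.2 Error of the Classifier

Consider a network $f$ on an input space $\mathcal X$, whose $l$-th layer is $\|W_l\|$-Lipschitz. Define the score of a labelled point by

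$$o(x,y)=f(x)_y-\max_{j\ne y}f(x)_j.$$

Let $g_2$ be the classifier obtained by pruning layer $l_\star$.

**Corollary 3.3.1.** *Suppose that, for every $x\in\mathcal X$, the input of layer $l_\star$ is covered by Theorem 3.1 or Theorem 3.3. Let $E$ be the resulting uniform bound on $\|e\|$, and put $\Delta=E\prod_{l>l_\star}\|W_l\|$. Then every distribution $P$ of labelled points of $\mathcal X$ satisfies*

$$P\big(g_2(x)\ne y\big)\le P\big(o(x,y)\le\sqrt2\,\Delta\big).$$

*Proof.* Pruning moves the output vector by at most $\Delta$. It therefore changes a difference of two output coordinates by at most $\sqrt2\Delta$. ∎

The right side is a margin loss of the unpruned network, to which bounds such as that of Bartlett et al. (2017) apply. Under Theorem 3.1 the required margin is proportional to $\sqrt{C_1}$. Under (1) it stays bounded away from zero however accurate the pruning is.

## 4 Examples

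We test the constants and the hypotheses with explicit constructions.

### 4.1 Threshold and Constant

**Theorem 4.1.** *For the rectifier and for softplus, $K_\rho(\eta)=\infty$ when $\eta\ge1/3$, and $K_\rho(\eta)\ge2+\tfrac12\sqrt\eta$ when $0<\eta<1/3$.*

The constructions, in dimensions one and two, are in Appendix D. Together with Theorem 3.1 they give, for these activations,

$$K_\rho(\eta)<\infty\iff\eta<\tfrac13,\qquad K_\rho(\eta)=2+\Theta(\sqrt\eta)\quad(\eta\to0).$$

### 4.2 Width

A bound for single neurons does not automatically extend to layers. Let $u_0,\dots,u_d$ be the unit vertices of a regular simplex centred at $0$, and let $\mathcal A=\{u_j,u_j/2\}_j$.

For a single neuron some $j$ has $w(u_j)\ge0$. Then (2) gives

$$|e(0)|\le2|e(u_j/2)|+|e(u_j)|\le3\sqrt{C_1}.$$

Now take the rectified layer with $q_j(a)=2d\langle u_j,a\rangle$ and $p_j=q_j+1$. Since $\langle u_i,u_j\rangle=-1/d$ for $i\ne j$, each training input sees the error of exactly one neuron. Thus $C_1=1$, while $\|e(0)\|^2=d+1$.

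### 4.3 Curvature and Activation

The order $h^2/\tau$ in Theorem 3.3 is needed. On the circle of radius $\tau\ge h$, take an $h$-cover whose points nearest to $a=(\tau,0)$ are at distance exactly $h$ from it. The neuron $(x_1-\tau+h^2/2\tau)_+$ vanishes on this cover. Deleting its only nonzero weight gives $C_1=0$ and $|e(a)|=h^2/2\tau$.

Positive reach is needed too. An earlier rectified layer can produce the curve $s\mapsto(s_+,s_-)$, which has a corner. On this curve the neuron $(h-x_1-x_2)_+$ equals $h$ at $s=0$ and vanishes for $|s|\ge h$. At such corners the order $h$ in (1) is correct.

Finally, monotonicity without convexity is not enough. For the sigmoid, $\rho(Ma+1)-\rho(Ma)$ has a fixed positive value at $0$ and tends to zero at every other point as $M\to\infty$. Hence $K_\rho(\eta)=\infty$ for all $\eta>0$.

## 5 Conclusion

The error of a pruned layer cannot concentrate at a point whose neighbourhood the training inputs cover with relative mesh below $1/3$, whatever the weights, width and dimension. The additive term in the FeTa analysis can therefore be removed at such points, and made quadratic on smooth manifolds. Like that analysis, ours assumes a cover, whose size is exponential in the intrinsic dimension. We have not determined the true growth of $K_\rho(\eta)$ as $\eta$ approaches $1/3$.

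## A. Proofs of Lemmas 2.1–2.4

**Proof of Lemma 2.1.** Drop the index $i$. Write $p=p(a)$, $q=q(a)$ and $\lambda=1+\ell(a)$, so that $p-q=\kappa\lambda$. Chord slopes of a convex function are nondecreasing in both endpoints. Hence

$$\rho(y)-\rho(x)\ge\frac\gamma\kappa\,(y-x)\qquad\text{if }y\ge x\ge q(0)\text{ and }y\ge p(0). \tag{4}$$

Suppose $w(a)\ge0$, that is, $p\ge p(0)$. If $\lambda\le1$, then $q\ge q(0)$ and (4) gives $|e(a)|\ge\gamma|\lambda|$. If $\lambda>1$, monotonicity and (4) give $|e(a)|\ge\rho(p)-\rho(p-\kappa)\ge\gamma$. This proves (2).

Suppose $\bar w(a)\ge0$. Inequality (3) is trivial unless $|\ell(a)|>2$, in which case $|\lambda|>1$. Put $x=(p+q)/2$ and $y=\max(p,q)=x+\kappa|\lambda|/2$. Then $x\ge(p(0)+q(0))/2$, so $y\ge p(0)$. By monotonicity and (4),

$$|e(a)|\ge\rho(y)-\rho(x)\ge\gamma|\lambda|/2\ge\gamma(|\ell(a)|-1)/2.\qquad∎$$

**Proof of Lemma 2.2.** Zero forms and zero weights contribute nothing, so we discard them and renormalise. Let $v$ maximise $\prod_i|\varphi_i|^{\nu_i}$ on the unit sphere. The maximum is positive. Fix $y$ and put $z_i=\varphi_i(y)/\varphi_i(v)$. Maximality and homogeneity give, for real $t$,

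$$\sum_i\nu_i\log|1+tz_i|\le\log\|v+ty\|=\log|1+t\zeta|, \tag{5}$$

where $\zeta=\langle v,y\rangle-\mathrm i\sqrt{\|y\|^2-\langle v,y\rangle^2}$ has modulus $\|y\|$.

For $\operatorname{Im}z\le0$, the Poisson formula for the upper half-plane reads

$$\int_{\mathbb R}\log|1+tz|\,\frac{dt}{\pi(1+t^2)}=\log|1+\mathrm iz|.$$

Integrating (5) against this density gives

$$\tfrac12\sum_i\nu_i\log(1+z_i^2)\le\log(1+\|y\|)\le\|y\|.$$

This is a form of Bernstein's growth estimate for trigonometric polynomials. Applying it to $2y$ yields

$$\tfrac12\log5\cdot\nu\{i:|z_i|>1\}\le2\|y\|,$$

and $4/\log5<5/2$. ∎

The next two proofs rescale the forms $w_i$, which does not change their signs. The rescaling comes from the semidefinite relaxation of a product of forms (Barvinok, 2014; Yuan & Parrilo, 2021).

**Lemma A.1.** *Let $w_i$ be nonzero forms, with positive weights $\nu_i$ summing to one. After multiplying each $w_i$ by a suitable positive number, there is a centred Gaussian vector $g$ such that*

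$$\mathbb E\|g\|^2=1,\qquad\mathbb E\,w_i(g)^2=\nu_i,\qquad\sum_iw_i(y)^2\le\|y\|^2\ \text{ for all }y.$$

*Proof.* Identify forms with vectors. Let $X$ maximise $\prod_i(w_i^TXw_i)^{\nu_i}$ over positive semidefinite matrices of trace one. The maximum is positive. For a unit vector $y$, the derivative of the logarithm in the direction $yy^T-X$ is nonpositive. This says

$$\sum_i\nu_i\frac{w_i(y)^2}{w_i^TXw_i}\le1.$$

Multiply $w_i$ by $(\nu_i/w_i^TXw_i)^{1/2}$, and give $g$ covariance $X$. ∎

**Proof of Lemma 2.3.** We may assume that the weights are positive and sum to one. Replacing a zero form by a nonzero one only makes the claim harder. Rescale by Lemma A.1, and define

$$\psi(y)=\sum_i\sqrt{\nu_i}\,w_i(y)_+.$$

This function is convex and positively homogeneous. Since $\mathbb E\psi(g)=1/\sqrt{2\pi}$ and $\mathbb E\|g\|\le1$, some unit vector $x$ has $\psi(x)\ge1/\sqrt{2\pi}$. As $rx\in\operatorname{conv}\mathcal A'$, some $a\in\mathcal A'$ has $\psi(a)\ge r/\sqrt{2\pi}$. By Cauchy–Schwarz,

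$$\psi(a)^2\le\|a\|^2\,\nu\{i:w_i(a)\ge0\}.$$

The claim follows from $2\pi(4/3)^2<12$. ∎

**Proof of Lemma 2.4.** Discard the indices with $\varphi_i(v)=0$. If any remain, normalise so that the numbers $\nu_i=\varphi_i(v)^2$ sum to one. As above, assume $w_i\ne0$ and rescale by Lemma A.1. Define

$$\chi_i(x)=w_i(x)\varphi_i(x),\qquad Q(x)=\sum_iw_i(x)_+|\varphi_i(x)|,\qquad M=\max_{\|x\|=1}Q(x).$$

Then

$$\sum_i|\chi_i(x)|=Q(x)+Q(-x)\le2M\|x\|^2. \tag{6}$$

*The maximum is not small.* Put $\alpha_i=w_i(g)\varphi_i(v)$ and $\beta_i=w_i(v)\varphi_i(g)$. Then

$$\alpha_i+\beta_i=\tfrac12\big(\chi_i(v+g)-\chi_i(v-g)\big),\qquad\alpha_i\beta_i=\chi_i(v)\chi_i(g).$$

All real numbers satisfy $|\alpha|\le|\alpha+\beta|+\sqrt{|\alpha\beta|}$, as one sees by comparing $|\alpha|$ with $|\beta|$. Therefore

$$|\alpha_i|\le\tfrac12\big(|\chi_i(v+g)|+|\chi_i(v-g)|+|\chi_i(v)|+|\chi_i(g)|\big).$$

Summing and using (6) gives $\sum_i|\alpha_i|\le3M(1+\|g\|^2)$. Taking expectations gives $\sqrt{2/\pi}\le6M$, so $M\ge1/8$.

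*The maximum is not narrow.* For real $s,t,s',t'$ we claim that

$$(s+s')_+|t+t'|+(s-s')_+|t-t'|\ge2s_+|t|-2|s't'|. \tag{7}$$

This is trivial if $s_+|t|=0$. Otherwise, changing the signs of $t$ and $t'$ if necessary, we have $s,t>0$. A pair $(u,u')$ satisfies $u_+|u'|\ge uu'$ unless both entries are negative. If neither of the pairs $(s+s',t+t')$ and $(s-s',t-t')$ has two negative entries, the left side of (7) is at least $2st+2s't'$. If one of them does, the other contributes at least $4st$. This proves (7).

Let $x$ be a unit maximiser of $Q$, and let $y\perp x$. By (7) and (6),

$$Q(x+y)\ge2M-4M\|y\|^2-Q(x-y)\ge M(1-5\|y\|^2).$$

Choose $a\in\mathcal A$ within $1/3$ of $x$. Then $\|a\|\ge2/3$, and the angle between $a$ and $x$ is acute with sine at most $1/3$. Thus $a=s(x+y)$ with $s>0$, $y\perp x$ and $\|y\|^2\le1/8$. It follows that

$$Q(a)\ge\tfrac38Ms^2\ge\tfrac13M\|a\|^2.$$

On the other hand, Cauchy–Schwarz and Lemma A.1 give

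$$Q(a)\le\|a\|\Big(\sum_{i:\,w_i(a)\ge0}\varphi_i(a)^2\Big)^{1/2}.$$

The last factor is therefore at least $\frac13\cdot\frac18\cdot\frac23=\frac1{36}$. ∎

## B. Proof of Theorem 3.1

We use the normalisation of Section 2.2, in which it suffices to bound $1/C_1$.

### Part (i)

Let $\eta=1/3-\delta$. Training inputs outside $\mathcal B(0,4/3)$ do not help to cover the unit ball, so we discard them. For $L>0$ define

$$T(L)=\max_{\|v\|\le1}\mu\{i:\ell_i(v)\ge L\}.$$

This function is nonincreasing, and the maximum is attained at a unit vector. We first bound $T$ at a large argument. We then propagate the bound down to $L=1/2$, and finally show that $T(1/2)$ and $C_1$ cannot both be small.

**Step 1: $T(144)\le C_1$.** Fix a unit vector $v$ and let $I=\{i:\ell_i(v)\ge144\}$. Apply Lemma 2.4 to the gates $\bar w_i$ and the forms $\gamma_i\ell_i$, for $i\in I$. Together with (3), it gives an $a\in\mathcal A$ for which

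$$4\sqrt{\mu(I)}\le\Big(\sum_{i\in I:\,\bar w_i(a)\ge0}\gamma_i^2\ell_i(a)^2\Big)^{1/2}\le2\sqrt{C_1}+2\sqrt{\mu(I)}.$$

Hence $\mu(I)\le C_1$.

**Step 2: a recursion.** Let $L\ge1/2$, $\theta=\delta/3$ and $L'=L\sqrt{1+\theta^2}$. We show that

$$T(L)\le200\,\delta^{-4}\max\{C_1,T(L')\}. \tag{8}$$

Choose a unit vector $v$ for which $I=\{i:\ell_i(v)\ge L\}$ has measure $T(L)$. Let $H$ be the hyperplane $\langle v,x\rangle=-1/L$. Let $\mathcal A'$ be the set of training inputs at distance at least $\delta$ from $H$.

We claim that $\operatorname{conv}\mathcal A'\supset\mathcal B(0,\delta)$. Given a unit vector $u$, both points $\frac23u\pm\frac13v$ lie in the unit ball and have inner product at least $1/3$ with $u$. Their signed distances to $H$ differ by $2/3$, so one of them is at distance at least $1/3$ from $H$. A training input within $1/3-\delta$ of that point belongs to $\mathcal A'$ and has inner product at least $\delta$ with $u$. Since $u$ was arbitrary, the claim follows.

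Lemma 2.3 now gives an $a\in\mathcal A'$ with

$$\mu\{i\in I:w_i(a)\ge0\}\ge\delta^2T(L)/12. \tag{9}$$

Write $a=sv+s'z$, with $z\perp v$, $\|z\|\le1$ and $|s|,|s'|\le4/3$. The vectors $v_\pm=(v\pm\theta z)/\sqrt{1+\theta^2}$ lie in the unit ball. Hence, outside a set of measure at most $2T(L')$, both $\ell_i(v_+)$ and $\ell_i(v_-)$ are less than $L'$. For every $i\in I$ outside this set,

$$(\ell_i(v)-L)+\theta|\ell_i(z)|<L\theta^2.$$

Both terms on the left are nonnegative and $\theta\le1$, so

$$|\ell_i(a)-Ls|\le\tfrac43\big(\ell_i(v)-L+|\ell_i(z)|\big)\le\tfrac43L\theta\le L\delta/2.$$

Since $a\in\mathcal A'$, we also have $|1+Ls|\ge L\delta$. Thus $|1+\ell_i(a)|\ge L\delta/2\ge\delta/4$. Combining this with (2) and (9),

$$C_1\ge\|e(a)\|^2\ge\frac{\delta^2}{16}\Big(\frac{\delta^2}{12}T(L)-2T(L')\Big).$$

Equivalently, $T(L)\le192\delta^{-4}C_1+24\delta^{-2}T(L')$. This implies (8), because $\delta<1/3$.

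Let $J=\lceil104\,\delta^{-2}\rceil$. Then $\frac12(1+\delta^2/9)^{J/2}\ge144$. Applying (8) $J$ times and then Step 1 gives

$$T(1/2)\le(200\,\delta^{-4})^J\,C_1. \tag{10}$$

**Step 3: conclusion.** Every unit vector has inner product at least $2/3$ with some training input, so $\operatorname{conv}\mathcal A\supset\mathcal B(0,2/3)$. By Lemma 2.3, some $a\in\mathcal A$ has $\mu\{i:w_i(a)\ge0\}\ge1/27$.

The vector $-\frac34a$ lies in the unit ball, so $\mu\{i:\ell_i(a)\le-2/3\}\le T(1/2)$. Every other neuron with $w_i(a)\ge0$ has $|e_i(a)|\ge\gamma_i/3$, by (2). Therefore

$$C_1\ge\tfrac19\big(\tfrac1{27}-T(1/2)\big).$$

With (10) this gives

$$K_\rho(1/3-\delta)\le243+27\,(200\,\delta^{-4})^J,$$

which has the stated form. ∎

### Part (ii)

Apply Lemma 2.2 to all the forms $w_i$ and $\ell_i$, giving each the weight $\gamma_i^2/2$. Its conclusion is unchanged if $v$ is replaced by $-v$. We may therefore assume that $\mu\{i:w_i(v)\ge0\}\ge1/2$.

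Choose training inputs $a$ and $a'$ within $\eta$ of $tv$ and of $v$, respectively. Write

$$a=t(v+y),\qquad a'=v+ty',\qquad\|y\|,\|y'\|\le\eta/t.$$

Call neuron $i$ *good* if $w_i(v)\ge0$ and if $|\varphi(y)|,|\varphi(y')|\le|\varphi(v)|$ for both $\varphi=w_i$ and $\varphi=\ell_i$. Each of $y,y'$ excludes measure at most $5\eta/t$. Hence the good neurons have measure at least $1/2-10\eta/t$.

For a good neuron and either form $\varphi$, the value $\varphi(a)$ is $\varphi(v)$ times a factor in $[0,2t]$. Likewise, $\varphi(a')$ is $\varphi(v)$ times a factor in $[1-t,1+t]$. It follows that $w_i(a),w_i(a')\ge0$ and

$$\ell_i(a)_-\le\theta\,\ell_i(a')_-,\qquad\text{where }\theta=\frac{2t}{1-t}<1.$$

Inequality (2) at the two points gives

$$|e_i(a)|\ge\gamma_i-\gamma_i\ell_i(a)_-,\qquad\gamma_i\ell_i(a')_-\le\gamma_i+|e_i(a')|.$$

Together these yield

$$(1-\theta)\gamma_i\le|e_i(a)|+\theta|e_i(a')|.$$

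Taking Euclidean norms over the good neurons,

$$(1-\theta)\sqrt{1/2-10\eta/t}\le(1+\theta)\sqrt{C_1}.$$

Since $(1+\theta)/(1-\theta)=(1+t)/(1-3t)$, the bound follows. ∎

## C. Proofs of Corollary 3.1.1, Proposition 3.2 and Theorem 3.3

**Proof of Corollary 3.1.1.** The test points lie in $\operatorname{conv}\mathcal A$, so all expectations are finite. To each single-neuron error $e$, associate the vector in $\mathbb R^m$ with coordinates

$$K_\rho(\eta)\,e(a_j)^2-\mathbb E_P\,e(a)^2.$$

A finite sum of such vectors, with repetitions allowed, corresponds to a layer. By Theorem 3.1 it has a nonnegative coordinate. By scaling and continuity, so does every nonnegative linear combination.

The convex cone generated by these vectors is thus disjoint from the open negative orthant. Separating the two cones gives a nonzero $\nu\ge0$ whose inner product with every generator is nonnegative. Normalise $\nu$ to sum to one, and add the resulting inequalities over the neurons. ∎

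**Proof of Proposition 3.2.** The left inequality holds because the rectifier is 1-Lipschitz. For the right one, note that $p+q\ge0$ implies $|p-q|\le2|p_+-q_+|$. Apply Lemma 2.4 with the rows of $W+U$ as the $w_i$, the rows of $W-U$ as the $\varphi_i$, and a top right singular vector of $W-U$ as $v$. This gives $\|W-U\|/36\le2\sqrt{C_1}$. ∎

**Proof of Theorem 3.3.** Fix $a\in\mathcal M$. Let $\mathcal V$ be the affine tangent space at $a$, and let $\Pi$ be the orthogonal projection onto it. We use two standard facts about reach:

- Every $x\in\mathcal M$ satisfies $\|x-\Pi x\|\le\|x-a\|^2/2\tau$ (Federer, 1959, Theorem 4.18).
- Unit-speed geodesics have acceleration at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1).

Put $R=2h/\eta$, and let $x\in\mathcal V\cap\mathcal B(a,R)$. Follow the geodesic from $a$ with initial velocity $x-a$ for unit time. Its endpoint $x'$ satisfies

$$\|x'-a\|\le R,\qquad\|x'-x\|\le R^2/2\tau\le h.$$

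Choose a training input $a_j$ within $h$ of $x'$. Then $\|\Pi a_j-x\|\le2h=\eta R$ and $\|a_j-a\|\le R+h\le7R/6$.

Hence the projections of the training inputs in $\mathcal B(a,7R/6)$ form an $\eta R$-cover of $\mathcal V\cap\mathcal B(a,R)$. Each of these inputs satisfies

$$\|a_j-\Pi a_j\|\le\frac{(7R/6)^2}{2\tau}\le\frac{3h^2}{\eta^2\tau}.$$

Since $e$ is $(\|W\|+\|U\|)$-Lipschitz,

$$\|e(\Pi a_j)\|\le\sqrt{C_1}+(\|W\|+\|U\|)\frac{3h^2}{\eta^2\tau}.$$

Now apply Theorem 3.1 to the restriction of $e$ to $\mathcal V$. ∎

## D. Proof of Theorem 4.1

Softplus satisfies $\rho(\lambda x)/\lambda\to x_+$ as $\lambda\to\infty$, and each example below involves finitely many points. It therefore suffices to treat the rectifier.

**The threshold.** Take $n=d=1$ and $0<s<1/3$. Let

$$e(a)=(1+a/s)_+-\big((1/s+3/2)\,a\big)_+.$$

Then $e(a)=0$ for $a\le-s$, and $e(a)=1-3a/2$ for $a\ge0$. The set

$$\mathcal A=\{-2/3-s,\ -s,\ 2/3-s,\ 2/3\}$$

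is a $1/3$-cover of $[-1,1]$. We have $e(0)=1$ and $\sqrt{C_1}=3s/2$. Letting $s\to0$ shows that $K_\rho(1/3)=\infty$. The same covers serve for every larger $\eta$.

**The constant.** Let $0<\eta<1/3$, and let $n$ be the least odd integer exceeding $\sqrt{2\pi/\eta}$. Then $n\ge5$ and $n-1\le4/\sqrt\eta$. Let $u_1,\dots,u_n$ be equally spaced unit vectors in the plane. For a large $M$ put

$$e_j(a)=\big(1+M\langle u_j,a\rangle\big)_+-\big((M+1)\langle u_j,a\rangle\big)_+.$$

Then $\|e(0)\|^2=n$.

Let $a$ be a point of the unit disc that lies on none of the lines $u_j^\perp$, and let $N(a)=\#\{j:\langle u_j,a\rangle>0\}$. For all sufficiently large $M$, we have $e_j(a)=1-\langle u_j,a\rangle\in[0,1]$ for these $N(a)$ indices, and $e_j(a)=0$ for the others. Using $\sum_ju_j=0$ and $\sum_j\langle u_j,a\rangle^2=n\|a\|^2/2$, we obtain

$$\|e(a)\|^2\le N(a)-\tfrac12\sum_j|\langle u_j,a\rangle|\le N(a)-\frac{n\|a\|}{4}. \tag{11}$$

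The lines cut the disc into $2n$ sectors of angle $\pi/n$, on which $N$ alternates between $(n-1)/2$ and $(n+1)/2$. Let $\mathcal G$ be the set of points of the disc, off the lines, for which $N(a)=(n-1)/2$ or $\|a\|\ge4/n$. On $\mathcal G$ the right side of (11) is at most $(n-1)/2$.

A point of norm less than $4/n$ reaches the closure of $\mathcal G$ after a rotation by at most $\pi/2n$. This moves it by at most $2\pi/n^2<\eta$. All other points of the disc already lie in that closure. By compactness, a finite subset $\mathcal A$ of $\mathcal G$ is an $\eta$-cover of the disc. Taking $M$ large enough for all points of $\mathcal A$ gives $C_1\le(n-1)/2$, and so

$$K_\rho(\eta)\ge\frac{2n}{n-1}=2+\frac2{n-1}\ge2+\frac{\sqrt\eta}{2}.\qquad∎$$
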